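# The Convergence Rate of Adam and Adagrad Under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected versions of Adam and coordinate-wise Adagrad on smooth non-convex problems, with one bounded stochastic gradient per iteration. Existing guarantees for such methods need growing batches, vanishing noise, or a lower bound on the second moment estimate that enters the rate polynomially. We show that on a box none of these is needed. With steps of nominal length $s$, the expected squared gradient mapping after $N$ iterations is $\tilde O(1/(sN)+s^{2/3})$ for Adagrad, and for Adam with $\beta_2$ close enough to one, with or without momentum. The stability constant $\epsilon$ only appears in a logarithm. An example in dimension three shows that this bound is tight. The worst-case rate of Adagrad is therefore $\tilde\Theta(N^{-1/3})$ with a fixed learning rate and $\tilde\Theta(N^{-2/5})$ with the best one, whereas projected SGD achieves $O(N^{-1/2})$. Finally, on general convex sets both algorithms can stay away from stationarity forever, even with exact gradients.

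## 1 Introduction

Adagrad (Duchi et al., 2011; McMahan & Streeter, 2010) was designed for constrained problems. It rescales each coordinate of the gradient, takes a step, and projects back onto the feasible set in the rescaled norm. Adam (Kingma & Ba, 2015) is extended to constraints in the same way (Reddi et al., 2018). When the feasible set is a box, the projection simply clips each parameter. Clipping after an adaptive step is how one trains binary networks (Courbariaux et al., 2015) and the original Wasserstein GAN (Arjovsky et al., 2017).

For smooth non-convex objectives, adaptivity and constraints are each well understood in isolation. Without constraints, Adagrad and a suitably tuned Adam drive the squared gradient to zero at the rate $\tilde O(N^{-1/2})$, using one sample per iteration (Ward et al., 2019; Défossez et al., 2022). With constraints, projected SGD achieves the same rate, also with one sample (Davis & Drusvyatskiy, 2019). For the combination, recent bounds still contain an error term that only vanishes with the noise (Bellavia et al., 2025; Wang & Yurtsever, 2026; Zhu & Huang, 2026). The bounds that avoid this term keep the step sizes of all coordinates comparable (Alacaoglu et al., 2021). To our knowledge, it was open whether projected Adagrad, as originally defined, converges with a fixed batch size, even on a box.

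We answer this question for both algorithms. On a box they converge, and we determine their worst-case rate up to a logarithm. This rate is polynomially slower than that of projected SGD. The reason is that noise reflected by the boundary can drive a coordinate with small gradients steadily uphill. On general convex sets they need not converge at all.

**Outline.** Section 2 defines the algorithms and Section 3 reviews what is known about them. Section 4 states and discusses the results. We prove the upper bounds in Section 5 and the lower bounds in Section 6.

## 2 Setup

### 2.1 Notation

We minimize a function $F$ over a non-empty closed convex set $\mathcal X\subset\mathbb R^d$. We call $\mathcal X$ a *box* if it is a product of closed intervals, bounded or not. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the Euclidean projection onto $\mathcal X$. Squares, square roots and ratios of vectors are taken coordinate by coordinate. For a vector $h$ with positive entries, let
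$$\Pi_h(z)=\arg\min_{x\in\mathcal X}\sum_{i=1}^d h_i(x_i-z_i)^2 .$$
On a box, $\Pi_h=\Pi$ for every $h$.

Stationarity is measured by the gradient mapping
$$\mathcal G_\lambda(x)=\lambda\big(x-\Pi(x-\nabla F(x)/\lambda)\big),\qquad\lambda>0 .$$
It vanishes exactly at the stationary points of the constrained problem, and it agrees with $\nabla F$ on every unconstrained coordinate.

At iteration $n$, an oracle returns $g_n=g(x_{n-1},\xi_n)$. The $\xi_n$ are i.i.d., and $\mathbb E[g(x,\xi)]=\nabla F(x)$ for all $x\in\mathcal X$. We write $\mathbb E_n$ for the expectation given $\xi_1,\dots,\xi_n$.

### 2.2 Projected adaptive methods

We add a projection to the common formulation of Défossez et al. (2022). Let $0\le\beta_1<1$, $0<\beta_2\le1$ and $\epsilon>0$. Starting from $x_0\in\mathcal X$ and $m_0=v_0=0$, the iterates are
$$
\begin{aligned}
m_n&=\beta_1m_{n-1}+(1-\beta_1)g_n,\\
v_n&=\beta_2v_{n-1}+g_n^2,\qquad h_n=\sqrt{\epsilon+v_n},\\
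x_n&=\Pi_{h_n}\big(x_{n-1}-\alpha_nm_n/h_n\big).
\end{aligned}\tag{1}
$$
Let $\Omega_n^2=\sum_{j=0}^{n-1}\beta_2^j$, and let $\alpha>0$ be the learning rate.

- **Adagrad** is the case $\beta_2=1$, $\alpha_n=\alpha$.
- **Adam** is the case $\beta_2<1$, $\alpha_n=\alpha\Omega_n$. This includes the bias correction of $v_n$ and omits that of $m_n$.

We call $s_n=\alpha_n/\Omega_n$ the *nominal step length*. It equals $\alpha/\sqrt n$ for Adagrad and $\alpha$ for Adam. In both cases $\alpha_n$ is non-decreasing and $s_n$ is non-increasing. For a horizon $N$, we write $s=s_N$.

### 2.3 Assumptions

The objective is bounded below and smooth on the feasible set: for all $x,x'\in\mathcal X$,
$$F(x)\ge F_*,\qquad\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|.\tag{2}$$
The stochastic gradients are bounded. We absorb $\epsilon$ into the bound and require, for all $x\in\mathcal X$,
$$\|g(x,\xi)\|_\infty^2+\epsilon\le R^2\quad\text{almost surely}.\tag{3}$$

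## 3 Related work

Ghadimi et al. (2016) analyzed non-convex projected SGD with a batch size that grows with the target accuracy. Davis & Drusvyatskiy (2019) removed this requirement by using the Moreau envelope as a Lyapunov function. Their result gives $O(N^{-1/2})$ for the expected squared gradient mapping on any closed convex set.

Alacaoglu et al. (2021) extended this argument to AMSGrad, to a variant of RMSProp, and to Adagrad with a single scalar step size. Theirs is the closest result with one sample per iteration, and it also covers non-smooth weakly convex objectives. In the coordinate-wise case, they take the envelope in the metric of the algorithm and keep the averaged second moments above some $\delta>0$. The bounds are polynomial in $1/\delta$. For Adagrad as defined in (1), this floor is only $\epsilon/N$, so that the analysis does not give convergence. Yun et al. (2021) handle general preconditioned proximal methods, with large batches.

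For boxes, Gratton et al. (2024) analyze Adagrad-like methods with exact gradients. Bellavia et al. (2025) treat stochastic gradients, and reach an accuracy limited by the average error of the oracle. Zhu & Huang (2026) give high probability bounds for projected and proximal Adam-type methods, again with a noise floor. Wang & Yurtsever (2026) analyze an adaptive proximal method whose bound has a residual inversely proportional to the batch size. They point out the contrast with unconstrained Adagrad, for which single samples suffice. On the negative side, Bojovic et al. (2026) show that Adagrad does not adapt to Hölder smoothness on composite objectives.

Our upper bounds use three tools from the unconstrained theory. The first two are a decorrelation of the gradient from its step size and a logarithmic bound on the sum of the squared updates. They are due to Ward et al. (2019), and were extended to Adam by Défossez et al. (2022). The third is the re-centering of the momentum of Défossez et al. (2022). We apply them to the forward-backward envelope (Patrinos & Bemporad, 2013; Stella et al., 2017).

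Our lower bound for boxes is a Brownian ratchet (see Reimann, 2002), which we analyze with a perturbed test function (Kushner, 1984). The example for general sets interpolates an objective along a prescribed trajectory, a technique used by Cartis et al. (2010).

## 4 Main results

Fix a horizon $N\ge1$, and let $\tau$ be uniform on $\{0,\dots,N-1\}$ and independent of the samples. We write
$$\mathcal G=\mathcal G_L,\qquad T=\frac1{1-\beta_1},\qquad\kappa=\frac1{\beta_2}+\ln\Big(1+\frac{NR^2}\epsilon\Big).$$

### 4.1 Convergence bounds

**Upper bounds**

**Theorem 1 (Convergence of Adagrad on a box).** *Let $\mathcal X$ be a box and assume (2) and (3). For every $\alpha>0$ and $0\le\beta_1<1$, Adagrad satisfies*
$$\mathbb E\|\mathcal G(x_\tau)\|^2\le4R\frac{F(x_0)-F_*}{\alpha\sqrt N}+d\kappa\left(\frac{60(\alpha TR^2L)^{2/3}}{N^{1/3}}+8R^2\sqrt{\frac TN}\right).$$

**Theorem 2 (Convergence of Adam on a box).** *Let $\mathcal X$ be a box and assume (2) and (3). For every $\alpha>0$, $0<\beta_2<1$ and $0\le\beta_1\le\beta_2^2$, Adam satisfies*
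$$\mathbb E\|\mathcal G(x_\tau)\|^2\le4R\frac{F(x_0)-F_*}{\alpha N}+d\kappa\left(60(\alpha TR^2L)^{2/3}+8R^2\sqrt{T\Big(1-\beta_2+\frac1N\Big)}\right).$$

**Lower bounds**

We call a problem *admissible* if $\mathcal X$ is a box of dimension at most 3, assumptions (2) and (3) hold with $L=R=2$, and $F(x_0)-F_*\le1$.

**Theorem 3 (The rate on boxes is tight).** *There is an absolute constant $c>0$ with the following property. Consider Adagrad or Adam with $\beta_1=0$, and any $\alpha$, $\beta_2$ and $N$. Suppose that*
$$\epsilon\le\min\Big\{1,\;c\,\Omega_N^2\max(s,N^{-3/5})^{4/3}\Big\}.\tag{4}$$
*Then there is an admissible problem on which*
$$\mathbb E\|\mathcal G(x_\tau)\|^2\ge c\min\Big\{1,\;\frac1{sN}+s^{2/3}\Big\}.$$

**Theorem 4 (Non-convergence on a convex set).** *Consider Adagrad or Adam with any hyper-parameters. There are a closed convex set $\mathcal X\subset\mathbb R^3$, a point $x_0\in\mathcal X$, and an $L$-smooth function $F$ with*
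$$|F|\le2,\qquad\|\nabla F\|_\infty\le5,\qquad L=14+36\,T\sqrt\epsilon/\alpha,$$
*such that the iterates (1), run with exact gradients, satisfy $\|\mathcal G(x_n)\|\ge1$ for all $n\ge0$.*

### 4.2 Analysis of the bounds

**The exponent $2/3$.** Without constraints, steps of length $s$ leave an error of order $s$. On a box they leave an error of order $s^{2/3}$. To see why, note that clipping biases the noise near the boundary. We remove this bias by smoothing the problem with curvature $\lambda$, at a cost of order $\lambda s$. The smoothing couples the coordinates. When their step sizes are unrelated, this coupling costs a further $1/\lambda^2$. The two costs balance at $\lambda\approx s^{-1/3}$, and Theorem 3 shows that the resulting loss is real.

**Boxes and general sets.** Clipping never lengthens a step. A weighted projection onto another set can do so, by turning a short step in one coordinate into a long step in a coordinate with a small accumulator. The logarithmic control on the squared steps is then lost, and Theorem 4 exploits this. Its smoothness constant is at most 50 whenever $T\sqrt\epsilon\le\alpha$.

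**The role of $\epsilon$.** Some restriction like (4) is to be expected, since (1) turns into projected SGD when $\epsilon$ is very large. For Adagrad, (4) holds for every learning rate as soon as $\epsilon\le\min(1,cN^{1/5})$. For Adam with $\epsilon\le1$, it suffices that the floor $\epsilon/\Omega_N^2$ on the averaged second moment be at most $c\alpha^{4/3}$.

**Scope of the lower bounds.** Theorem 3 concerns the worst case at a given horizon, without momentum. Its objective and its box depend on $s$, and we have not tried to optimize $c$. The example of Theorem 4 does not depend on the horizon, but its feasible set is unbounded. In both proofs, stationarity fails in an unconstrained coordinate. The conclusions thus also hold for every $\mathcal G_\lambda$, and for the distance from $-\nabla F$ to the normal cone.

### 4.3 No learning rate recovers the rate of SGD

Fix $\epsilon\le1$ and take $N$ large. By Theorems 1 and 3, the worst-case error of Adagrad without momentum over admissible problems is
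$$\tilde\Theta\Big(\min\Big\{1,\;\frac1{\alpha\sqrt N}+\frac{\alpha^{2/3}}{N^{1/3}}\Big\}\Big),$$
where the tilde hides one factor $\kappa$. A fixed learning rate gives $N^{-1/3}$. The best choice is $\alpha\approx N^{-1/10}$, which gives $N^{-2/5}$.

Adam reaches the same rate with $\alpha=N^{-3/5}$ and $1-\beta_2\le N^{-4/5}$. Under the conditions of Theorem 3, no choice of $\alpha$ and $\beta_2$ improves the exponent. Guaranteeing $\mathbb E\|\mathcal G(x_\tau)\|^2\le\delta^2$ thus takes $\tilde\Theta(\delta^{-5})$ samples for these methods, against $O(\delta^{-4})$ for projected SGD.

## 5 Proofs of the upper bounds

In this section $\mathcal X$ is a box, and $\lambda\ge L$ is a parameter that we choose at the end. We write
$$r=\mathcal G_\lambda,\qquad r_n=r(x_{n-1}),\qquad u_n=m_n/h_n,\qquad U_n=g_n/h_n .$$
For $0\le k<n$ we have $\epsilon+v_n\ge\beta_2^k(\epsilon+v_{n-k})$, so that
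$$g_{n-k,i}^2/h_{n,i}^2\le\beta_2^{-k}U_{n-k,i}^2.\tag{5}$$

### 5.1 Technical lemmas

On a box, $r$ is aligned with the gradient in each coordinate separately. This is what allows the coordinates to have unrelated step sizes.

**Lemma 5.1 (the gradient mapping is a clipped gradient).** *For all $x\in\mathcal X$ and all $i$,*
$$r_i(x)\nabla_iF(x)\ge r_i(x)^2,\qquad|\mathcal G_i(x)|\le|r_i(x)|\le R .$$
*Moreover, $r$ is $2\lambda$-Lipschitz on $\mathcal X$.*

*Proof.* Let $a_i\le b_i$ be the endpoints of the $i$-th side of the box. Then $r_i(x)$ is $\nabla_iF(x)$ clipped to the interval $[\lambda(x_i-b_i),\lambda(x_i-a_i)]$. This interval contains 0 and grows with $\lambda$, which gives the inequalities. The same description gives
$$|r_i(x)-r_i(x')|\le|\nabla_iF(x)-\nabla_iF(x')|+\lambda|x_i-x_i'|,$$
so that $r$ is Lipschitz with constant $L+\lambda\le2\lambda$. ∎

Our Lyapunov function is the forward-backward envelope
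$$\varphi(x)=\min_{z\in\mathcal X}\Big\{F(x)+\langle\nabla F(x),z-x\rangle+\frac\lambda2\|z-x\|^2\Big\}.$$
We take it in the Euclidean norm, and not in the metric of the algorithm. Since $\lambda\ge L$, the expression in braces is at least $F(z)$. Hence $F_*\le\varphi\le F$ on $\mathcal X$.

**Lemma 5.2 (effect of a projected step on the envelope).** *For $x\in\mathcal X$, $e\in\mathbb R^d$ and $x'=\Pi(x-e)$,*
$$\varphi(x')\le\varphi(x)-\langle r(x),e\rangle+\lambda\|e\|^2+\frac L\lambda\|r(x)\|\|e\|.$$

*Proof.* The minimum defining $\varphi(x)$ is attained at $z=x-r(x)/\lambda$. Since $\Pi$ is non-expansive, $\|x'-x\|\le\|e\|$ and $\|z-x'\|\le\|z-x+e\|$. Together with smoothness, this gives
$$
\begin{aligned}
F(x')+\langle\nabla F(x'),x-x'\rangle&\le F(x)+\tfrac L2\|e\|^2,\\
\langle\nabla F(x'),z-x\rangle&\le\langle\nabla F(x),z-x\rangle+\tfrac L\lambda\|r(x)\|\|e\|,\\
\tfrac\lambda2\|z-x'\|^2&\le\tfrac\lambda2\|z-x\|^2-\langle r(x),e\rangle+\tfrac\lambda2\|e\|^2 .
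\end{aligned}
$$
The left-hand sides add up to at least $\varphi(x')$. Summing and using $L\le\lambda$ gives the result. ∎

We next separate a gradient from the later denominators that depend on it. The argument follows Ward et al. (2019) and Défossez et al. (2022). As in Attia & Koren (2023), we replace the unknown gradients by an upper bound.

**Lemma 5.3 (past gradients are aligned with the gradient mapping).** *For $0\le k<n$ and $j=n-k$,*
$$\mathbb E\Big\langle r_j,\frac{g_j}{h_n}\Big\rangle\ge\frac{\mathbb E\|r_j\|^2}{2R\Omega_n}-\frac{R\sqrt{k+1}}{2\beta_2^k}\,\mathbb E\|U_j\|^2 .$$

*Proof.* Fix a coordinate and drop its index. Define
$$D^2=(R^2-\epsilon)\Omega_{k+1}^2,\qquad\tilde h^2=\epsilon+\beta_2^{k+1}v_{j-1}+D^2 .$$
Both $\tilde h$ and $r_j$ are determined by $\xi_1,\dots,\xi_{j-1}$. By (3), we have $0\le\tilde h^2-h_n^2\le D^2$ and $D\le\tilde h\le R\Omega_n$. In particular $0\le\tilde h-h_n\le D$. Therefore
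$$\Big|\frac{r_jg_j}{h_n}-\frac{r_jg_j}{\tilde h}\Big|\le\frac{|r_j|}{\tilde h}\cdot\frac{D|g_j|}{h_n}\le\frac{r_j^2}{2\tilde h}+\frac{D^2g_j^2}{2\tilde hh_n^2}\le\frac{r_j^2}{2\tilde h}+\frac D2\cdot\frac{g_j^2}{h_n^2}.$$
By Lemma 5.1, $\mathbb E_{j-1}[r_jg_j/\tilde h]\ge r_j^2/\tilde h$. It follows that
$$\mathbb E\Big[\frac{r_jg_j}{h_n}\Big]\ge\mathbb E\Big[\frac{r_j^2}{2\tilde h}\Big]-\frac D2\,\mathbb E\Big[\frac{g_j^2}{h_n^2}\Big].$$
We conclude by using $\tilde h\le R\Omega_n$, $D\le R\sqrt{k+1}$ and (5), and summing over the coordinates. ∎

All the error terms will be paid for by the next bound. Its first inequality follows from Lemma 5.2 of Défossez et al. (2022), whose short proof we recall.

**Lemma 5.4 (total size of the normalized gradients).** *Let $\Lambda=\ln(1+NR^2/\epsilon)-N\ln\beta_2$. Then almost surely*
$$\sum_{n=1}^N\|U_n\|^2\le d\Lambda,\qquad\text{and}\qquad\Omega_N^2\Lambda\le\kappa N .$$

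*Proof.* In each coordinate, the inequality $1-1/z\le\ln z$ gives
$$\frac{g_n^2}{\epsilon+v_n}\le\ln\frac{\epsilon+v_n}{\epsilon+\beta_2v_{n-1}}\le\ln\frac{\epsilon+v_n}{\epsilon+v_{n-1}}-\ln\beta_2 .$$
We sum over $n$ and use $v_N\le NR^2$. For the second claim, note that $\Omega_N^2\le N$. If $\beta_2<1$, we also have $\Omega_N^2\le1/(1-\beta_2)$ and $-\ln\beta_2\le(1-\beta_2)/\beta_2$. ∎

### 5.2 Proof of Theorems 1 and 2

We prove that both algorithms satisfy
$$\mathbb E\|\mathcal G(x_\tau)\|^2\le4R\frac{F(x_0)-F_*}{sN}+d\kappa\Big(60(sTR^2L)^{2/3}+\frac{8R^2\sqrt T}{\Omega_N}\Big).\tag{6}$$
The left-hand side is at most $dR^2$ and $\kappa\ge1$, so (6) is trivial if $T>N$ or $sTL>R/8$. We now assume that neither holds.

**Weights of the momentum.** We have $m_n=\sum_{k<n}\omega_kg_{n-k}$ with $\omega_k=(1-\beta_1)\beta_1^k$. Let $\tilde\omega_k=\omega_k\beta_2^{-k}$. Since $\beta_1\le\beta_2^2$, we have $\tilde\omega_k\le\beta_1^{k/2}/T$. Also, $1/(1-\sqrt{\beta_1})\le2T$. Summing the geometric series, and using the Cauchy–Schwarz inequality for the last bound, we obtain
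$$\sum_k\tilde\omega_k\le2,\qquad\sum_k(k+1)\tilde\omega_k\le4T,\qquad\sum_k\sqrt{k+1}\,\tilde\omega_k\le3\sqrt T.\tag{7}$$
Jensen's inequality and (5) give $\|u_n\|^2\le\sum_{k<n}\tilde\omega_k\|U_{n-k}\|^2$. By Lemma 5.4,
$$\sum_{n=1}^N\|u_n\|^2\le2d\Lambda.\tag{8}$$

**Descent of the envelope.** Let $Q=\sum_{n=1}^N\mathbb E\|r_n\|^2$. We apply Lemma 5.2 with $e=\alpha_nu_n$ and bound its last term by
$$\frac L\lambda\alpha_n\|r_n\|\|u_n\|\le\frac s{4R}\|r_n\|^2+\frac{RL^2\alpha_N^2}{\lambda^2s}\|u_n\|^2 .$$
Summing over $n$, and using (8) and $F_*\le\varphi\le F$, we get
$$\sum_{n=1}^N\alpha_n\mathbb E\langle r_n,u_n\rangle\le F(x_0)-F_*+\frac{sQ}{4R}+2d\Lambda\alpha_N^2\Big(\lambda+\frac{RL^2}{\lambda^2s}\Big).\tag{9}$$

**Re-centering.** The left-hand side of (9) equals $A+B$, where
$$A=\sum_{n=1}^N\alpha_n\sum_{k<n}\omega_k\,\mathbb E\Big\langle r_{n-k},\frac{g_{n-k}}{h_n}\Big\rangle,\qquad B=\sum_{n=1}^N\alpha_n\sum_{k<n}\omega_k\,\mathbb E\Big\langle r_n-r_{n-k},\frac{g_{n-k}}{h_n}\Big\rangle.$$
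For $A$, we use Lemma 5.3 with $\alpha_n/\Omega_n\ge s$, followed by (7) and Lemma 5.4:
$$
\begin{aligned}
A&\ge\frac s{2R}\sum_{j=1}^N(1-\beta_1^{N-j+1})\mathbb E\|r_j\|^2-\frac32R\sqrt T\alpha_Nd\Lambda\\
&\ge\frac s{2R}(Q-dR^2T)-\frac32R\sqrt T\alpha_Nd\Lambda .
\end{aligned}\tag{10}
$$
For $B$, Lemma 5.1 gives $\|r_n-r_{n-k}\|\le2\lambda\alpha_N\sum_{l=1}^k\|u_{n-l}\|$. We use (5), then the Cauchy–Schwarz inequality in the sum over $n$, then (7) and (8):
$$|B|\le2\lambda\alpha_N^2\sum_k\tilde\omega_k\sum_{l=1}^k\mathbb E\sum_{n=k+1}^N\|u_{n-l}\|\|U_{n-k}\|\le2\lambda\alpha_N^2\cdot4T\cdot\sqrt2\,d\Lambda\le12T\lambda\alpha_N^2d\Lambda.\tag{11}$$

**Choice of $\lambda$.** We combine (9), (10) and (11), and multiply by $4R/(sN)$. Since $\alpha_N=s\Omega_N$ and $\Omega_N^2\Lambda\le\kappa N$,
$$\frac QN\le4R\frac{F(x_0)-F_*}{sN}+\frac{2dR^2T}N+d\kappa\Big(\frac{6R^2\sqrt T}{\Omega_N}+56\,TR\lambda s+\frac{8R^2L^2}{\lambda^2}\Big).$$
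Take $\lambda=\frac12\big(RL^2/(sT)\big)^{1/3}$. It is at least $L$ because $sTL\le R/8$. The last two terms in parentheses then add up to $60(sTR^2L)^{2/3}$. Since $T\le N$, we also have $T/N\le\sqrt T/\Omega_N$. Finally, $\mathbb E\|\mathcal G(x_\tau)\|^2\le Q/N$ by Lemma 5.1. This proves (6).

**Adagrad.** Substituting $s=\alpha/\sqrt N$ and $\Omega_N=\sqrt N$ in (6) gives Theorem 1.

**Adam.** Here $s=\alpha$. With $z=N(1-\beta_2)$, we have $1-\beta_2^N\ge1-e^{-z}\ge z/(1+z)$. Hence $\Omega_N^{-2}\le1-\beta_2+1/N$, and (6) gives Theorem 2. ∎

## 6 Proofs of the lower bounds

### 6.1 A noise-driven ratchet

In Sections 6.1 and 6.2 we take $\beta_1=0$ and $\epsilon\le1$. Suppose that $|\nabla_iF|\le M_i\le1$ on $\mathcal X$. The *sign oracle with magnitudes $M$* returns independent coordinates $g_i\in\{-M_i,M_i\}$ with means $\nabla_iF(x)$. It satisfies (3) with $R=2$.

With this oracle, $v_{n,i}=M_i^2\Omega_n^2$ is deterministic. Before clipping, coordinate $i$ therefore moves by
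$$\pm s_{n,i},\qquad\text{where }s_{n,i}=\frac{s_n}{\sqrt{1+\epsilon/(M_i\Omega_n)^2}},\qquad\text{with conditional mean }-s_{n,i}\frac{\nabla_iF(x_{n-1})}{M_i}.\tag{12}$$
We write $H_\gamma$ for the Huber function: $H_\gamma(0)=0$, and $H_\gamma'(z)$ is $z$ clipped to $[-\gamma,\gamma]$.

Our example has three coordinates $(t,p,y)$. The coordinate $p$ bounces between two walls and shakes $t$. The gradients of $t$ are small, but the normalization makes it move as fast as the other coordinates. A periodic potential turns the shaking into a steady forward motion. As $t$ advances, the minimizer in $y$ recedes faster than $y$ can follow.

**Lemma 6.1 (a ratchet sustains a gradient of order $s^{1/3}$).** *There are absolute constants $\mu\in(0,1)$ and $C\ge1$ such that the following holds. If $s\le\mu^9$, $sN\ge C$ and $\epsilon\le\mu^8s^{4/3}\Omega_N^2$, then on some admissible problem*
$$\mathbb E\|\mathcal G(x_\tau)\|^2\ge\tfrac12\mu^{10}s^{2/3}.$$

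*Proof.* The constants in $O(\cdot)$ are absolute and do not depend on $\mu$. We first take $\mu$ small enough, and then $C$ large enough given $\mu$. Let $\sigma=s^{1/3}$, so that $\sigma\le\mu^3$.

**The problem.** Let $w(\theta)$ be proportional to $\exp(\frac12\sin2\theta)$, with mean 1 over a period. Then $w\ge1/e$. Define
$$\rho=\cos\theta\,\frac{(w\cos\theta)'}w=\cos^2\theta\cos2\theta-\sin\theta\cos\theta,\qquad f=\frac1{15}-\frac4{15}\rho .$$
The function $\rho$ has mean $1/4$, so $f$ has mean 0. Let $V$ and $W$ be the primitives of $f$ and $w$ that vanish at 0. Then $V$ is periodic and $W(\theta)=\theta+O(1)$.

Take $\mathcal X=\mathbb R\times[-\sigma^2,\sigma^2]\times\mathbb R$ and $x_0=0$. We use the rescaled variables $\theta=2\mu t/\sigma$ and $q=p/\sigma^2\in[-1,1]$. With $\gamma=\mu^4\sigma$, let
$$F(t,p,y)=-\frac{\mu^2\sigma^3}2\big(q\sin\theta+\mu V(\theta)\big)+H_\gamma(\mu^2\sigma t-y).$$
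Its partial derivatives satisfy
$$\partial_tF=-\mu^3\sigma^2\big(q\cos\theta+\mu f(\theta)+O(\mu^3)\big),\qquad|\partial_pF|\le\mu^2\sigma,\qquad|\partial_yF|\le\gamma.\tag{13}$$
We can thus use the sign oracle with magnitudes $(2\mu^3\sigma^2,1,1)$.

In the variables $(t,p,y)$, the first term of $F$ has a Hessian of norm $O(\mu^3)$ on $\mathcal X$. The second term is $(1+\mu^4\sigma^2)$-smooth. Moreover, $F(x_0)=0$ and $F\ge-O(\mu^2\sigma^3)$. The problem is therefore admissible.

**One step.** Let $J=\lceil\mu^2N\rceil$, and consider an iteration $n\in(N-2J,N]$. Since $N\ge C$, we have $n\ge N/2$ and $s_n=s(1+O(\mu^2))$. We also have $\Omega_n^2\ge\Omega_N^2/2$. The assumption on $\epsilon$ then gives $s_{n,i}=\sigma^3(1+O(\mu^2))$ for all three coordinates.

Let $\Delta\theta$ and $\Delta q$ be the increments before clipping. By (12) and (13),
$$
\begin{aligned}
|\Delta\theta|&=O(\mu\sigma^2),&\qquad\mathbb E_{n-1}\Delta\theta&=\mu\sigma^2(q\cos\theta+\mu f)+O(\mu^3\sigma^2),\\
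(\Delta q)^2&=\sigma^2(1+O(\mu^2)),&\mathbb E_{n-1}\Delta q&=O(\mu^2\sigma^2).
\end{aligned}\tag{14}
$$

**The test function.** Let $P_1(q)=q-q^3/3$ and $P_2(q)=4q^2/15-q^4/6+q^6/45$. These polynomials satisfy
$$\tfrac12P_1''=-q,\qquad\tfrac12P_2''=\tfrac4{15}-qP_1,\qquad P_1'(\pm1)=P_2'(\pm1)=0 .$$
On $\mathbb R\times[-2,2]$, define
$$\Psi(\theta,q)=W(\theta)+\mu\,w(\theta)\cos\theta\,P_1(q)+\mu^2w(\theta)\rho(\theta)P_2(q)-\mu^3q^2 .$$
We have $\Psi=\theta+O(1)$. The partial derivatives of $\Psi$ of orders one to three are $O(1)$, and those involving $q$ are $O(\mu)$.

Clipping cannot decrease $\Psi$. Indeed, before clipping we have $|q|\le1+2\sigma$, and for $1\le|q|\le1+2\sigma$,
$$\operatorname{sign}(q)\,\partial_q\Psi\le O(\mu\sigma)-2\mu^3\le0 .$$

Let $\Psi_n$ be the value of $\Psi$ at $x_n$. We expand $\Psi$ to first order in $\theta$ and to second order in $q$. The remainder is $O(|\Delta\theta|^2+|\Delta\theta||\Delta q|+|\Delta q|^3)=O(\sigma^3)$. Using (14) and $\sigma\le\mu^3$, we obtain
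$$\mathbb E_{n-1}[\Psi_n-\Psi_{n-1}]\ge\sigma^2\Big(\mu(q\cos\theta+\mu f)\,\partial_\theta\Psi+\tfrac12\partial_q^2\Psi-O(\mu^3)\Big).$$
The two main terms are
$$
\begin{aligned}
\mu(q\cos\theta+\mu f)\,\partial_\theta\Psi&=\mu wq\cos\theta+\mu^2w\,(f+\rho\,qP_1)+O(\mu^3),\\
\tfrac12\partial_q^2\Psi&=-\mu wq\cos\theta+\mu^2w\rho\,\big(\tfrac4{15}-qP_1\big)-\mu^3 .
\end{aligned}
$$
By the definition of $f$, they add up to $\mu^2w/15+O(\mu^3)$. Since $w\ge1/e$, we have, whatever the current state,
$$\mathbb E_{n-1}[\Psi_n-\Psi_{n-1}]\ge\mu^2\sigma^2/50.\tag{15}$$

**The last coordinate falls behind.** Let $z_n=\mu^2\sigma t_n-y_n$ be the argument of the Huber term, and let
$$Z_n=\tfrac12\mu\sigma^2\Psi_n-y_n=z_n+O(\mu\sigma^2).$$
For $n\in(N-2J,N]$, we have $|Z_n-Z_{n-1}|\le3\sigma^3$. By (12), (13) and (15),
$$\mathbb E_{n-1}[Z_n-Z_{n-1}]\ge\mu^3\sigma^4/100-2\sigma^3\gamma\ge\mu^3\sigma^4/200 .$$
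Fix $n$ with $N-2J\le n<N-J$. The martingale part of $Z_{n+J}-Z_n$ has variance at most $9J\sigma^6$. By Chebyshev's inequality,
$$\mathbb P\Big[Z_{n+J}-Z_n\le\frac{J\mu^3\sigma^4}{400}\Big]=O\Big(\frac1{\mu^6J\sigma^2}\Big).$$
Since $J\sigma^2\ge J\sigma^3\ge\mu^2C$, this probability is at most $1/2$ when $C$ is large. On the complementary event, again for $C$ large,
$$z_{n+J}-z_n\ge C\mu^5\sigma/400-O(\mu\sigma^2)>2\gamma .$$
One of $|z_n|$ and $|z_{n+J}|$ then exceeds $\gamma$, and $|\partial_yF|=\gamma$ at that iterate. As $y$ is unconstrained,
$$\mathbb E\|\mathcal G(x_n)\|^2+\mathbb E\|\mathcal G(x_{n+J})\|^2\ge\gamma^2/2 .$$
Summing over the $J$ values of $n$ and dividing by $N$ gives at least $\mu^2\gamma^2/2=\mu^{10}s^{2/3}/2$. ∎

### 6.2 Proof of Theorem 3

Let $\mu$ and $C$ be as in Lemma 6.1. We distinguish three ranges of $s$, and take $c\le\mu^8$ small enough for all three.

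**Short steps: $s\le CN^{-3/5}$.** Let $\gamma=1/(24C\sqrt{1+sN})$. Take $\mathcal X=\mathbb R$, $F=H_\gamma$, $x_0=1/\gamma$, and the sign oracle with magnitude 1. This problem is admissible. For both algorithms,
$$\sum_{n\le N}s_n\le2sN,\qquad\sum_{n\le N}s_n^2\le s^2N(1+\ln N)\le5C^2 .$$
Splitting the increments (12) into a drift and a martingale gives, for $n\le N$,
$$\mathbb E|x_n-x_0|\le2\gamma sN+3C\le\frac1{4\gamma}.$$
By Markov's inequality, $x_n\ge1/(2\gamma)\ge\gamma$ with probability at least $1/2$. Hence $\mathbb E|\mathcal G(x_\tau)|^2\ge\gamma^2/2$, which is a constant times $1/(1+sN)$. This is enough, because $s^{2/3}\le C^{5/3}/(sN)$ in this range.

**Long steps: $s\ge\mu^9$.** Take $\mathcal X=\mathbb R$, $F=H_1$, $x_0=1$, and the same oracle. By (12), consecutive iterates are at least $s/\sqrt2$ apart. One of any two consecutive iterates thus satisfies $|F'|\ge\mu^9/3$, and so does $x_0$. Hence $\mathbb E|\mathcal G(x_\tau)|^2\ge\mu^{18}/18$.

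**Intermediate steps: $CN^{-3/5}<s<\mu^9$.** Here $sN\ge C$, and (4) implies $\epsilon\le\mu^8s^{4/3}\Omega_N^2$. Lemma 6.1 applies. It gives the result because $1/(sN)\le s^{2/3}$ in this range. ∎

### 6.3 Proof of Theorem 4

We use coordinates $(a,b,y)$, and arrange for the gradient to equal $(-1,0,-1)$ at every iterate. The accumulator of $b$ then stays at zero, while the boundary converts each step in $a$ into a longer step in $b$.

**The feasible set.** Let
$$\eta_n=\sqrt{\epsilon+\Omega_n^2},\qquad e_n=\frac{\alpha_n(1-\beta_1^n)}{2\eta_n},\qquad K_n=\Big(\frac{\eta_n}{\sqrt\epsilon}\Big)^{1/2}\ge1 .$$
Starting from $a_0=b_0=0$, define $a_n=a_{n-1}+e_n$ and $b_n=b_{n-1}+K_ne_n$. Both sequences tend to infinity, since $e_n\ge\alpha/(2T\sqrt{\epsilon+n})$. Let
$$\mathcal X=\big\{(a,b,y):\ K_n(a-a_n)\le b-b_n\text{ for all }n\ge1\big\}.$$
This set is closed and convex. The slopes $K_n$ are non-decreasing, so the polygonal line through the points $(a_n,b_n)$ is convex. Hence $(a_n,b_n,y)\in\mathcal X$ for all $n\ge0$ and all $y$.

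**The objective.** Let $\psi(z)=3z^2-2z^3$. Define a smoothed staircase $S$ by $S(b)=0$ for $b\le0$, and
$$S(b)=a_{n-1}+e_n\,\psi\Big(\frac{b-b_{n-1}}{K_ne_n}\Big)\qquad\text{for }b\in[b_{n-1},b_n].$$
This function is continuously differentiable, with $S(b_n)=a_n$, $S'(b_n)=0$ and $|S'|\le3/2$. Inside the $n$-th interval,
$$|S''|\le\frac6{K_n^2e_n}=\frac{12\sqrt\epsilon}{\alpha_n(1-\beta_1^n)}\le\frac{12\,T\sqrt\epsilon}\alpha .$$
Let
$$F(a,b,y)=\sin\big(S(b)-a\big)+\sin\big(2S(b)-y\big).$$
Then $|F|\le2$ and $\|\nabla F\|_\infty\le9/2$. The gradient of $F$ is Lipschitz with constant at most
$$\big(1+\tfrac94\big)+(1+9)+3\sup|S''|\le14+36\,T\sqrt\epsilon/\alpha .$$
At each point $\bar x_n=(a_n,b_n,2a_n)$, the arguments of both sines vanish and $S'=0$. Hence $\nabla F(\bar x_n)=(-1,0,-1)$.

**The trajectory.** Take $x_0=\bar x_0$, and suppose that $x_j=\bar x_j$ for all $j<n$. Then $m_n=(1-\beta_1^n)(-1,0,-1)$ and $h_n=(\eta_n,\sqrt\epsilon,\eta_n)$. The point to be projected is $z=\bar x_{n-1}+(2e_n,0,2e_n)$. Since $\eta_n=\sqrt\epsilon K_n^2$,
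$$\operatorname{diag}(h_n)(z-\bar x_n)=(\eta_ne_n,\,-\sqrt\epsilon K_ne_n,\,0)=\sqrt\epsilon K_ne_n\,(K_n,-1,0).$$
This is a positive multiple of the outer normal of the $n$-th constraint, which is active at $\bar x_n$. That is the optimality condition for $\Pi_{h_n}(z)=\bar x_n$.

By induction, $x_n=\bar x_n$ for all $n$. The coordinate $y$ is unconstrained and $\partial_yF(x_n)=-1$, so that $\|\mathcal G(x_n)\|\ge1$. ∎

## 7 Conclusion

Adagrad and a suitably tuned Adam converge on box-constrained non-convex problems with one sample per iteration, and with a logarithmic dependence on $\epsilon$. The constraint has a price that SGD does not pay: the error due to steps of length $s$ grows from $s$ to $s^{2/3}$, and the best worst-case rate becomes $\tilde\Theta(N^{-2/5})$. On general convex sets, the weighted projection can prevent convergence altogether. We do not know whether this failure can occur on a compact set, nor whether the result for boxes extends to all separable convex penalties.
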